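# Asymptotic normality and minimax optimality of maximum likelihood Bernstein estimators on the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernstein density estimator on the $d$-dimensional simplex is a finite Dirichlet mixture. With the usual histogram weights, its asymptotics are known, but it cannot exploit more than two derivatives of the target. We study the same mixture with weights chosen by maximum likelihood. We prove that, at every interior point, this nonlinear estimator is asymptotically equivalent to an explicit kernel estimator of infinite order. This yields its asymptotic normality and the exact asymptotics of its variance and mean integrated squared error (MISE). For positive densities of any Hölder smoothness $\beta>0$, in any dimension, the MISE attains the minimax rate $n^{-2\beta/(2\beta+d)}$ with no logarithmic loss. The degree that achieves this is of order $n^{2/(2\beta+d)}/\log n$.

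## 1. The model

Let
$$\mathcal S:=\{x\in[0,1]^d:\|x\|_1\le1\},\qquad I_m:=\mathbb N_0^d\cap m\mathcal S .$$
We append the coordinates $x_{d+1}:=1-\|x\|_1$ and $k_{d+1}:=m-\|k\|_1$. Unless stated otherwise, the index $l$ runs from $1$ to $d+1$. For $k\in I_m$ and $v:I_m\to\mathbb R$, put
$$P_k(x):=m!\prod_l\frac{x_l^{k_l}}{k_l!},\qquad Bv:=\sum_{k\in I_m}v(k)P_k .$$
With $M:=(m+d)!/m!$, the function $D_k:=MP_k$ is the $\mathrm{Dirichlet}(k_1+1,\dots,k_{d+1}+1)$ density. We denote by $\mathcal M_m$ the set of all mixtures of the $D_k$.

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathcal S$. The classical Bernstein estimator takes histogram frequencies as mixture weights. Ouimet [16] showed that its variance at an interior point is asymptotic to $n^{-1}m^{d/2}\psi(x)f(x)$, where
$$\psi(x):=\big[(4\pi)^d\det\Sigma_x\big]^{-1/2},\qquad \Sigma_x:=\mathrm{diag}(x)-xx^\top\in\mathbb R^{d\times d},\qquad \det\Sigma_x=\prod_lx_l .$$
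Remark 1 of [16] leaves open what happens when the weights are chosen more freely. We consider the *maximum likelihood Bernstein estimator*, that is, any measurable choice of
$$\hat f_{n,m}\in\operatorname*{argmax}_{p\in\mathcal M_m}\ \sum_{i=1}^n\log p(X_i).\tag{1}$$
No penalty or further constraint is imposed.

We will compare (1) with the following linear estimator. Let
$$L:=\log\big(n\,m^{-d/2}\big),\qquad K_\Omega(t):=\frac{\eta(t)}{(2\pi)^d}\int_{|\omega|\le\Omega}e^{\mathrm i\langle\omega,t\rangle}\mathrm d\omega,\qquad \eta(t):=\prod_{l=1}^d\prod_{j\ge1}\mathrm{sinc}\Big(\frac{t_l}{4\sqrt d\,j^2}\Big),$$
where $\mathrm{sinc}(z)=\sin(z)/z$, and set
$$\tilde f_{n,m}(x):=\frac{m^{d/2}}{n\sqrt{\det\Sigma_x}}\sum_{i=1}^nK_{\sqrt L}\big(\sqrt m\,\Sigma_x^{-1/2}(X_i-x)\big),\qquad x\in\mathrm{Int}(\mathcal S).\tag{2}$$
The factor $\eta$ only serves to make the tails light. It is the characteristic function of a symmetric law carried by the ball of radius $1/2$, and
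$$|\eta(t+\mathrm iy)|\le C\exp\big(|y|/2-c|t|^{1/2}\big),\qquad t,y\in\mathbb R^d,\tag{3}$$
because $|\mathrm{sinc}(z)|\le e^{|\mathrm{Im}\,z|}\min(1,|z|^{-1})$. The Fourier transform $\widehat K_\Omega$ takes values in $[0,1]$, equals $1$ for $|\omega|\le\Omega-\frac12$, and vanishes for $|\omega|\ge\Omega+\frac12$. Thus $K_\Omega$ is a flat-top kernel in the sense of [18].

## 2. Overview of the literature

Vitale [24] introduced the estimator with histogram weights on $[0,1]$ and computed its bias and variance. Tenbusch [22] treated the triangle, and Babu, Canty and Chaubey [1] proved asymptotic normality and uniform consistency on $[0,1]$. Ouimet [16] extended these results to the simplex in every dimension. All of these proofs start from the fact that the estimator is an average of independent terms. Its bias is of order $m^{-1}$ however smooth the target is, and Dirichlet kernels share this limitation [2]. Additive bias corrections such as that of Leblanc [12] improve the rate but can take negative values.

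Petrone [17] placed a prior on the weights. For positive, twice differentiable densities on $[0,1]$, Ghosal [5] obtained the Hellinger rate $n^{-1/3}$, up to logarithms, for the posterior and for a sieve maximum likelihood estimator. Kruijer and van der Vaart [10] and Rousseau [21] reached minimax rates, up to logarithms, by changing the mixture family. Guan [8] and Wang and Guan [25] developed maximum likelihood weights into a practical method on intervals and hypercubes, with upper bounds on the error.

On the approximation side, Lorentz [15] obtained the order $m^{-\beta/2}$ for polynomials with positive coefficients on $[0,1]$. A logarithmic gain comes from bounding the Bernstein coefficients of polynomials of degree somewhat larger than $\sqrt m$. This idea was used for binomial mixtures by Vinayak et al. [23]; see also [13]. Proposition 1 below carries it to the simplex.

The optimality conditions for general mixtures go back to Lindsay [14]. Global rates for Gaussian mixtures were obtained by entropy methods in [4, 6]. Sharp global rates and self-regularization are studied in [9, 19, 26, 28]. The recent preprint [29] bounds a local Hellinger risk by using that localization nearly commutes with Gaussian convolution. Our Lemma 1 rests on a principle of the same kind.

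Pointwise limit laws are much rarer. They are known, and are not normal, for monotone and convex densities [7, 20]. Lambert and Tierney [11] proved asymptotic normality for the fitted probabilities of a Poisson mixture, which are estimable at rate $n^{-1/2}$. We know of no earlier pointwise limit law for a density fitted by maximum likelihood over a growing family of smooth continuous components.

## 3. Contribution, outline and notation

### 3.1. Contribution

We prove that (1) and (2) are asymptotically equivalent at every interior point. Freeing the weights therefore removes the saturation of the bias, and it multiplies the variance by $L^{d/2}/\Gamma(d/2+1)$ to first order. The estimator remains a genuine Dirichlet mixture, it is asymptotically normal, and it is minimax for every smoothness.

The proof uses two positivity properties. The fitted weights are nonnegative, which forces the frequencies of $\hat f_{n,m}$ above a certain level to be small. The slack variables of the optimization problem are also nonnegative, which forces $\hat f_{n,m}$ to reproduce the frequencies of the data below a certain level. The two levels agree to first order, so $\hat f_{n,m}$ is nearly linear in local mean square. To pass from a local mean to a prescribed point, we use a projective symmetry of the Bernstein basis that acts locally as a translation.

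We assume throughout that $f$ is bounded away from zero. The pointwise results require undersmoothing. Data-driven choices of $m$ are not considered.

### 3.2. Outline

The results are stated in Section 4 and proved in Section 5. Section 6 contains three technical lemmas, whose proofs do not use the lemmas of Section 5.

### 3.3. Notation

We write $\hat f=\hat f_{n,m}$, $\tilde f=\tilde f_{n,m}$, and
$$\ell:=\log n,\qquad \varepsilon:=(m^{d/2}/n)^{1/2}=e^{-L/2}.$$
The empirical measure is $\mu_n$, and $\mu$ is the law of $X_1$. The degree $m$ depends on $n$, and $n$ is large. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $d,\beta,\Lambda,\gamma$ below, and on $A$ where it appears.

A quantity is *negligible*, written $\mathfrak n$, if it is $O(n^{-q})$ for every $q$, uniformly in all other variables. An event is *overwhelming* if its complement has negligible probability. A function $v$ on $I_m$ is *moderate* if $\max|v|\le n^C$.

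## 4. Results for the estimator $\hat f_{n,m}$

Fix $\beta>0$ and $\Lambda>d!$. Let $\mathcal F(\beta,\Lambda)$ be the set of densities on $\mathcal S$ with $f\ge1/\Lambda$ and $\beta$-Hölder norm at most $\Lambda$. For integer $\beta$, the derivatives of order $\beta-1$ are required to be Lipschitz. We always assume that $f\in\mathcal F(\beta,\Lambda)$, and the bounds are uniform over this class. We use two conditions on the degree, in which $\gamma>0$ is arbitrarily small:

- **(H1)** $\quad\gamma\,n^{2/(2\beta+d)}/\log n\le m\le n^{2/d-\gamma}$;
- **(H2)** $\quad n^{2/(2\beta+d)+\gamma}\le m\le n^{2/d-\gamma}$.

Either one implies $L\asymp\ell$ and $\varepsilon\le n^{-c}$. We begin with the approximation power of the model.

**Proposition 1.** *The following hold for all large $m$.*

*(i) There is a function $g^\star$ on $I_m$ such that*
$$\max_k|g^\star(k)-f(k/m)|\le m^{-c},\qquad \|Bg^\star-f\|_\infty\le C(m\log m)^{-\beta/2}.$$

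*(ii) We have $\sup_{f\in\mathcal F(\beta,\Lambda)}\inf_{p\in\mathcal M_m}\|p-f\|_2\ge c\,(m\log m)^{-\beta/2}$.*

Our main result is next. Put
$$\sigma_n^2(x):=\frac{\{m\log(n\,m^{-d/2})\}^{d/2}}{n\,\Gamma(d/2+1)}\,\psi(x)f(x).$$

**Theorem 1 (Asymptotic linearity).** *Assume (H2) and let $A>0$. Uniformly over $x\in\mathcal S$ with $\min_lx_l\ge(\log n)^{-A}$,*
$$\mathbb E\big[|\hat f_{n,m}(x)-\tilde f_{n,m}(x)|^2\big]\le\frac{C\,\sigma_n^2(x)}{\sqrt{\log n}} .$$

**Corollary 1 (Bias, variance and mean squared error).** *Under the same conditions, and with the same uniformity,*
$$\mathrm{Bias}[\hat f_{n,m}(x)]=o(\sigma_n(x)),\qquad \mathrm{Var}(\hat f_{n,m}(x))\sim\mathrm{MSE}(\hat f_{n,m}(x))\sim\sigma_n^2(x).$$

**Theorem 2 (Mean integrated squared error).**

*(i) Under (H2),*
$$\mathrm{MISE}[\hat f_{n,m}]\sim\frac{\{m\log(n\,m^{-d/2})\}^{d/2}}{n\,\Gamma(d/2+1)}\int_{\mathcal S}\psi(x)f(x)\,\mathrm dx .$$

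*(ii) Under (H1), $\mathrm{MISE}[\hat f_{n,m}]\le Cn^{-1}(m\log n)^{d/2}$.*

*(iii) Let $m\to\infty$ with $m\le n^{2/d-\gamma}$. Then*
$$\sup_{f\in\mathcal F(\beta,\Lambda)}\mathrm{MISE}[\hat f_{n,m}]=O\big(n^{-2\beta/(2\beta+d)}\big)\quad\Longleftrightarrow\quad m\asymp\frac{n^{2/(2\beta+d)}}{\log n}.$$

The rate in (iii) is the classical minimax rate over all estimators; see, e.g., [27].

**Remark 1.** For $\beta=2$, the degree $m\asymp n^{2/(d+4)}$ recommended in [16] for histogram weights is too large for likelihood weights. It costs a factor $(\log n)^{d/2}$ in the maximal risk.

The next bound holds up to the boundary.

**Theorem 3 (Uniform strong consistency).** *Assume (H1), and let $\zeta_n^2(x):=n^{-1}m^{d/2}\prod_l(x_l+1/m)^{-1/2}$. Almost surely, for all large $n$,*
$$|\hat f_{n,m}(x)-f(x)|\le(\log n)^C\{\zeta_n(x)+\zeta_n^2(x)\}\qquad\text{for all }x\in\mathcal S .$$
*In particular, $\|\hat f_{n,m}-f\|_\infty\to0$ a.s. if also $m^d\le n/(\log n)^{C'}$ with $C'$ large enough.*

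**Theorem 4 (Asymptotic normality).** *Assume (H2). For every $x\in\mathrm{Int}(\mathcal S)$,*
$$\frac{n^{1/2}}{\{m\log(n\,m^{-d/2})\}^{d/4}}\big(\hat f_{n,m}(x)-f(x)\big)\ \xrightarrow{\ \mathscr D\ }\ \mathcal N\Big(0,\frac{\psi(x)f(x)}{\Gamma(d/2+1)}\Big).$$

Replacing $f(x)$ by $\hat f_{n,m}(x)$ in the variance gives explicit confidence intervals.

## 5. Proof of the results

We will use two facts about the multinomial weights. First, if $\theta\in\mathbb C^{d+1}$ and $\varphi:=\sum_lx_le^{\theta_l}\ne0$, then
$$\sum_kv(k)e^{\langle\theta,k\rangle}P_k(x)=\varphi^m\,Bv(z),\qquad z_l:=x_le^{\theta_l}/\varphi .\tag{4}$$
Second, by Bernstein's inequality, the weights $P_k(x)$ have negligible total mass outside the *bulk*
$$\big\{k:\ |k_l-mx_l|\le\ell^2(mx_l+1)^{1/2}\text{ for all }l\big\}.\tag{5}$$

**Proof of Proposition 1.** (i) Let $p$ be a polynomial of degree at most $j\le cm$ with $|p|\le1$ on $[-1,2]^d$, and write $p=Bg$. We claim that
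$$\max_k|g(k)-p(k/m)|\le Cjm^{-1/2}e^{Cj^2/m}.\tag{6}$$
Fix $k$, let $x=k/m$, and let $x_{l_0}$ be a largest coordinate. Apply (4) to $g-p(x)$ with $\theta=\mathrm i\omega$ and $\omega_{l_0}=0$. Fourier inversion gives
$$|g(k)-p(x)|\,P_k(x)\le(2\pi)^{-d}\int_{[-\pi,\pi]^d}|\varphi|^m|p(z)-p(x)|\,\mathrm d\omega .$$
Write $|\varphi|=1/\cosh u$ with $u\ge0$. Since $\sum_lx_l|e^{\mathrm i\omega_l}-\varphi|^2=1-|\varphi|^2$, we have $|z-x|\le\sinh u$. Bernstein's bound for a polynomial off an interval, applied in each variable, gives $|p(z)|\le(1+C|z-x|)^{dj}$ for all complex $z$. With the Schwarz lemma, this yields $|p(z)-p(x)|\le Cju\,e^{Cju}$. As $\log\cosh u\ge c\min(u^2,u)$, it follows that
$$|\varphi|^{m/2}|p(z)-p(x)|\le Cjm^{-1/2}e^{Cj^2/m}.$$
Moreover, $|\varphi|^2\le1-c\sum_{l\ne l_0}x_l\omega_l^2$. Hence, by Stirling's formula,
$$\int|\varphi|^{m/2}\mathrm d\omega\le C\prod_{l\ne l_0}(1+k_l)^{-1/2}\le CP_k(x).$$
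This proves (6).

Extend $f$ to a $\beta$-Hölder function on $\mathbb R^d$. By Jackson's theorem, there are polynomials $p_j$ of degree at most $j$ with $|f-p_j|\le Cj^{-\beta}$ on $[-1,2]^d$. Let $j_*$ be the largest power of two below $c_1\sqrt{m\log m}$, and define $g^\star$ by $Bg^\star=p_{j_*}$. Applying (6) to $p_1$ and to the dyadic differences $p_{2j}-p_j$, we get
$$\max_k|g^\star(k)-p_{j_*}(k/m)|\le Cm^{Cc_1^2-\min(\beta,1)/2}\log m .$$
It remains to take $c_1$ small.

(ii) Let $\phi\not\equiv0$ be smooth with compact support in $\mathrm{Int}(\mathcal S)$, and let $N:=C_1\sqrt{m\log m}$. For a small $c_2>0$, the function
$$f:=d!+c_2N^{-\beta-1}\partial_1\{\phi\sin(Nx_1)\}$$
belongs to $\mathcal F(\beta,\Lambda)$. With $h:=\phi\cos(Nx_1)$, it satisfies $\int hf\ge cN^{-\beta}$.

If $k/m$ is at distance at least a small constant from the support of $\phi$, then $\int hD_k$ is exponentially small in $m$. For the other $k$, Lemma 7 shows that the characteristic function of $D_k$ is $O(m^{-cC_1^2})$ for $|\omega|\ge N/2$. The Fourier transform of $\phi$ decreases rapidly, so $\max_k|\int hD_k|=O(m^{-\beta})$ if $C_1$ is large. Thus $\int h(f-p)\ge cN^{-\beta}$ for every $p\in\mathcal M_m$, and the Cauchy–Schwarz inequality concludes. ∎

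From now on, (H1) is in force. Put
$$p^\star:=Bg^\star,\qquad b:=f-p^\star,\qquad \hat f=B\hat g,\qquad \hat v:=\hat g-g^\star,\qquad \Delta:=\hat f-p^\star=B\hat v .$$
Then $c\le g^\star\le C$, $0\le\hat g\le M$ and $\|b\|_\infty\le\ell^C\varepsilon$. Under (H2), $\|b\|_\infty\le n^{-c}\varepsilon$.

Define the slack variables $s(k):=1-\mu_n(D_k/\hat f)$. The Kuhn–Tucker conditions for (1) are
$$0\le s(k)\le1,\qquad \hat g(k)s(k)=0 .\tag{7}$$
They imply $\hat f(X_i)\ge n^{-1}\max_kD_k(X_i)\ge1/n$. By the definition of $s$, every $v$ satisfies
$$\mu_n(Bv/\hat f)-\int_{\mathcal S}Bv\,\mathrm dx=-\langle v,s\rangle,\qquad\text{where }\ \langle v,s\rangle:=M^{-1}\sum_kv(k)s(k).\tag{8}$$

*Cells.* Split $\mathcal S$ into $d+1$ parts according to the first index $l_0$ at which $x_l$ is largest. Cover each part by the boxes $\prod_{l\ne l_0}[j_l^2/m,(j_l+1)^2/m)$, $j_l\in\mathbb N_0$, that meet it. These boxes lie in $\mathcal S$. The intersection of such a box $Q^+$ with its part is a *cell* $Q$. There are $O(m^{d/2})$ cells, and they partition $\mathcal S$. Each point lies in at most $d+1$ boxes, and
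$$(n|Q^+|)^{-1}\asymp\zeta_n^2(x),\qquad x\in Q.\tag{9}$$
Write $\|h\|_Q:=\sup_{Q^+}|h|$. We call $h$ *tame* on $Q$ if it extends holomorphically, with modulus at most $n^C$, to the polydisc that has the center of $Q^+$ and radii twice its side lengths. By Lemma 5, $Bv$ is tame whenever $v$ is moderate.

We work on the overwhelming event of Lemma 5(iii). All the random quantities whose moments we compute are bounded by $n^C$, so the complement of that event contributes negligibly.

*Weights.* For $a\in\mathcal S$ and $\ell^{10}\le W\le e^{\sqrt\ell}$, let
$$\chi(k):=\exp\Big(-\sum_l\frac{(k_l-ma_l)^2}{\lambda_l^2}\Big),\qquad \lambda_l:=W(ma_l+W^2)^{1/2}.$$
Put $\bar\chi(x):=\chi(mx)$, $\chi_Q:=\|\bar\chi\|_Q$ and $\vartheta:=\ell^6/W$. The *window* is the set of $x\in\mathcal S$ with $|mx_l-ma_l|\le\ell\lambda_l$ for all $l$. It meets at most $W^C$ cells. Lemma 6 shows that multiplication by $\chi$ nearly commutes with $B$.

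The first lemma bounds the error and the slack in each cell, up to logarithms.

**Lemma 1.** *Let $H(y):=\min(y^2,|y|)$ and $\mathcal E_Q:=|Q^+|H(\|\Delta\|_Q)$. For every cell $Q$,*
$$\mathcal E_Q+M^{-1}\sum_{k/m\in Q}s(k)\le\ell^C/n .$$

**Proof of Lemma 1.** Let $q:=B(\chi\hat v)$. By (7) and (8),
$$\langle\chi g^\star,s\rangle=\sum_QT_Q,\qquad T_Q:=\mu_n(\mathbf 1_Qq/\hat f)-\int_Qq .\tag{10}$$
By Lemma 6, on each cell we have
$$q=\chi_Q(\Delta+\rho)+\mathfrak n,\qquad |\rho|\le\vartheta\min(\|\Delta\|_Q,\ \hat f+p^\star).$$
Let $\delta_Q:=\ell^C\{(|Q^+|/n)^{1/2}+1/n\}$. We take $C$ large enough that Lemma 5(iii) holds with this factor and that $\|b\|_\infty|Q^+|\le\delta_Q$. We claim that
$$T_Q\le\chi_Q\Big\{-c\int_QH(\Delta)+C\delta_Q\min(\|\Delta\|_Q,1)+C\vartheta\mathcal E_Q\Big\}+\mathfrak n.\tag{11}$$

Suppose first that $\|\Delta\|_Q\le\frac12\min p^\star$. Then $\hat f\asymp1$ on $Q$, and
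$$T_Q=(\mu_n-\mu)(\mathbf 1_Qq/\hat f)+\int_Qq\,(b-\Delta)/\hat f .$$
Lemma 5(iii) and the bound $|\rho|\le\vartheta\|\Delta\|_Q$ give (11).

Suppose now that $\|\Delta\|_Q>\frac12\min p^\star$. Let $\phi(y):=1-1/\max(y,1/3)$. This function is bounded, nondecreasing and Lipschitz, and $\phi(y)-(y-1)\le-cH(y-1)$ for $y\ge0$. At the observations in $Q$,
$$(\Delta+\rho)/\hat f\le(1-\vartheta)(1-p^\star/\hat f)+2\vartheta\le\phi(\hat f/p^\star)+4\vartheta .$$
By Lemma 5(iii),
$$T_Q\le\chi_Q\Big\{\int_Q\big(p^\star\phi(\hat f/p^\star)-\Delta\big)+C\delta_Q+C\vartheta|Q|\,\|\Delta\|_Q\Big\}+\mathfrak n,$$
and (11) follows again.

Next, $\delta_Q\min(\|\Delta\|_Q,1)\le\vartheta\mathcal E_Q+\ell^C/(\vartheta n)$. Summing (11) over the cells and using Lemma 6(iii), we obtain
$$\langle\chi g^\star,s\rangle+(\ell^{-C}-C\vartheta)\sum_Q\chi_Q\mathcal E_Q\le\frac{\ell^C}{\vartheta n}\sum_Q\chi_Q+\mathfrak n,$$
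with constants that do not depend on $W$. Take for $W$ a large fixed power of $\ell$, and take $a$ in the cell of interest. Since $g^\star\ge c$, and $\bar\chi\ge1/2$ on that cell, the lemma follows. ∎

**Proof of Theorem 3.** Combine Lemma 1, (9), the bound $\|b\|_\infty\le\ell^C\varepsilon$ and the Borel–Cantelli lemma. For the last assertion, note that $\zeta_n^2\le Cm^d/n$ on $\mathcal S$. ∎

*Local coordinates.* We now fix $a$ with $\min_la_l\ge\ell^{-A}$ and take $W:=e^{\sqrt\ell}$. Thus $W^c$ dominates every power of $\ell$, while $W^C=n^{o(1)}$. Introduce
$$t=t(x):=\sqrt m\,\Sigma_a^{-1/2}(x-a),\qquad t_k:=t(k/m),\qquad J:=m^{-d/2}\sqrt{\det\Sigma_a}.$$
Then $|t|^2=m\sum_l(x_l-a_l)^2/a_l$, $\mathrm dx=J\,\mathrm dt$, and $\varepsilon^2\le(nJ)^{-1}\le\ell^C\varepsilon^2$. Functions on $\mathcal S$ are regarded as functions of $t$ and extended by zero. Until the end of the proof of Theorem 1, integrals, gradients and convolutions refer to $t$ unless $\mathrm dx$ is written.

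Let $\mathcal T_j:=\{|t|\le jW^2\}$. On $\mathcal T_3$ we have $x_l=a_l(1+O(n^{-c}))$, and the boxes have diameter and volume of order one. The window lies in $\{|t|\le C\ell W\}$. By (5),
$$P_k(x)=\mathfrak n\quad\text{if }|t(x)-t_k|\ge\ell^3\text{ and one of }t(x),t_k\text{ lies in }\mathcal T_3 .\tag{12}$$
By Lemmas 1 and 5(ii),
$$|\Delta|+|\nabla\Delta|\le\ell^C\varepsilon,\qquad \hat f=f(a)+O(n^{-c})\qquad\text{on }\mathcal T_3.\tag{13}$$

Define the noise and the residual by
$$\xi(h):=J^{-1}(\mu_n-\mu)(h),\qquad r(h):=J^{-1}\Big\{\mu_n(h/\hat f)-\int_{\mathcal S}h\,\mathrm dx\Big\}.$$
A *test function* is tame on the cells that meet $\mathcal T_2$ and negligible on the rest of $\mathcal S$. For such an $h$, put $[h]:=\sum_Q\sup_Q|h|$. Up to negligible terms,
$$|\xi(h)|\le\ell^C\varepsilon[h],\qquad f(a)\,r(h)=\xi(h)+\int h\,(b-\Delta)+O(n^{-c}\varepsilon[h]).\tag{14}$$
The first bound is Lemma 5(iii). For the second, restrict to the cells meeting $\mathcal T_2$ and write $r(h)=\xi(h/\hat f)+\int h(b-\Delta)/\hat f$. Then replace $1/\hat f$ by $1/f(a)$, using (13) and Lemma 5(iii).

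Finally, let
$$K_\pm:=K_{\sqrt L\pm1},\qquad Y_\pm(t):=\xi\big(K_\pm(t-\cdot)\big),\qquad R:=\Delta-Y_+ .$$
By (3), the kernels are negligible for $|t|\ge\ell^3$, and their translates by points of $\mathcal T_1$ are test functions. Hence $|Y_\pm|+|\nabla Y_\pm|\le\ell^C\varepsilon$ on $\mathcal T_1$. Also, $K_-*K_+=K_-$.

The next lemma locates the frequency cutoff from both sides.

**Lemma 2.** *On $\mathcal T_1$,*
$$K_+*\Delta=\Delta+O(\varepsilon W^{-c}),\qquad K_-*\Delta=Y_-+K_-*b+O(\varepsilon W^{-c}).$$

**Proof of Lemma 2.** Fix $t_0\in\mathcal T_1$. If $|t_k-t_0|>\ell^4$, then $(P_k-K_+*P_k)(t_0)$ is negligible by (12). For the other $k$, we have $\alpha:=\min_l(k_l+1)\ge m\ell^{-C}$. Fourier inversion and Lemma 7 then give
$$|P_k-K_+*P_k|\le\frac C{MJ}\int_{|\omega|\ge\sqrt L+1/2}\Big(1+\frac{(1-n^{-c})|\omega|^2}{\alpha}\Big)^{-(\alpha-1)/2}\mathrm d\omega\le\frac{\ell^Ce^{-(L+\sqrt L)/2}}{MJ}\le\frac{\varepsilon W^{-c}}{MJ}.$$
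Each of these $P_k$ has integral $(MJ)^{-1}$, and at least half of it comes from $\{|t-t_0|\le2\ell^4\}$. Because $\hat g$ and $g^\star$ are nonnegative,
$$\frac1{MJ}\sum_{|t_k-t_0|\le\ell^4}|\hat v(k)|\le2\int_{|t-t_0|\le2\ell^4}(\hat f+p^\star)\le\ell^C .$$
This proves the first claim.

For the second, define $V$ by $\widehat V(\omega)=\widehat K_-(\omega)e^{|\omega|^2/2}$. With $Z$ a standard normal vector,
$$V(t)=(2\pi)^{-d}\int_{|\omega|\le\sqrt L-1}e^{|\omega|^2/2+\mathrm i\langle\omega,t\rangle}\,\mathbb E\,\eta\big(t-\mathrm i(\omega+Z)\big)\,\mathrm d\omega .$$
By (3),
$$|V(t)|\le\ell^Ce^{(L-\sqrt L)/2}e^{-c|t|^{1/2}}\le\varepsilon^{-1}W^{-c}e^{-c|t|^{1/2}}.$$
Let $v(k):=V(t_k-t_0)$. For $t(x)\in\mathcal T_2$ and $|\omega|\le\sqrt L$, the cumulant expansion of the multinomial law gives
$$\sum_ke^{\mathrm i\langle\omega,t_k\rangle}P_k(x)=e^{\mathrm i\langle\omega,t(x)\rangle-|\omega|^2/2}\,(1+O(n^{-c})).$$
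The error here is relative, so $Bv=K_-(\cdot-t_0)+O(n^{-c})$. Both functions are negligible at distance more than $\ell^4$ from $t_0$. Thus (14) gives
$$f(a)\,r(Bv)=\big(Y_-+K_-*(b-\Delta)\big)(t_0)+O(n^{-c}\varepsilon).$$
On the other hand, (8), the positivity of $s$ and Lemma 1 give
$$|r(Bv)|\le J^{-1}\langle|v|,s\rangle\le\varepsilon^{-1}W^{-c}\,\ell^C(nJ)^{-1}+\mathfrak n=O(\varepsilon W^{-c}).$$
This proves the second claim. ∎

Write $(h_1,h_2)_\chi:=\int\bar\chi h_1h_2\big/\int\bar\chi$, and let $\|\cdot\|_\chi$ be the associated norm.

**Lemma 3.** *We have $\|\Delta\|_\chi^2\le\|Y_++b\|_\chi^2+O(\varepsilon^2W^{-c})$. Under (H2), we also have*
$$\|R\|_\chi^2\le\|Y_+-Y_-\|_\chi^2+O(\varepsilon^2W^{-c}).$$

**Proof of Lemma 3.** By (10), $r(B(\chi\hat v))\ge0$. By Lemma 6 and (13),
$$[B(\chi\hat v)-\bar\chi\Delta]\le\varepsilon W^{-c}\int\bar\chi .$$
Therefore (14) yields
$$\int\bar\chi\Delta^2\le\xi(\bar\chi\Delta)+\int\bar\chi\Delta b+O(\varepsilon^2W^{-c})\int\bar\chi .$$
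On $\{|t|\le C\ell W\}$, the weight $\bar\chi$ changes by a factor $1+O(W^{-c})$ over distances $\ell^3$. Hence, for $h=\Delta$ and for $h=R$,
$$K_\pm*(\bar\chi h)=\bar\chi\,\{K_\pm*h+O(\varepsilon W^{-c})\}+\mathfrak n .\tag{15}$$
By (14), (15) and Lemma 2, we may replace $\xi(\bar\chi\Delta)$ above by $\xi(K_+*(\bar\chi\Delta))=\int\bar\chi\Delta Y_+$. This gives
$$\|\Delta\|_\chi^2\le(\Delta,Y_++b)_\chi+O(\varepsilon^2W^{-c}),\tag{16}$$
and the first claim follows from $2xy\le x^2+y^2$.

Under (H2), the terms involving $b$ are absorbed in the errors. Then (16) reads
$$\|R\|_\chi^2\le-(Y_+,R)_\chi+O(\varepsilon^2W^{-c}).$$
Since $K_-*Y_+=Y_-$, Lemma 2 gives $K_-*R=O(\varepsilon W^{-c})$ on $\mathcal T_1$. By (15),
$$(Y_-,R)_\chi=\frac{\int Y_+\cdot K_-*(\bar\chi R)}{\int\bar\chi}=O(\varepsilon^2W^{-c}).$$
Thus $\|R\|_\chi^2\le-(Y_+-Y_-,R)_\chi+O(\varepsilon^2W^{-c})$, which proves the second claim. ∎

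Lemma 3 does not prevent $R$ from being large at the particular point $t=0$. The next lemma does.

**Lemma 4.** *Assume (H2). For every $t_0$ in the window,*
$$\mathbb E[R(0)^2]\le2\,\mathbb E[R(t_0)^2]+O(n^{-c}\varepsilon^2).$$

**Proof of Lemma 4.** Since $|\nabla R|\le\ell^C\varepsilon$ on $\mathcal T_1$, we may move $t_0$ by $O(n^{-c})$. We can thus assume that $t_0=t(a')$, where $a'=a+\kappa/m$, $\kappa\in\mathbb Z^{d+1}$ and $\sum_l\kappa_l=0$.

*Step 1: a translated sample.* Let $(X_i,X_i')$ be independent pairs with both marginal densities equal to $f$, such that $X_i+\kappa/m$ and $X_i'$ are maximally coupled. Primes will denote objects built from the second sample, in the same coordinates $t$.

On the event $X_i'\ne X_i+\kappa/m$, the sub-densities of $X_i$ and of $X_i'-\kappa/m$ are at most $|f(x)-f(x+\kappa/m)|$. This is $O(n^{-c})$ on $\mathcal T_3$. By the last part of Lemma 5(iii), on an overwhelming event, every test function satisfies
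$$\xi'(h(\cdot-t_0))=\xi(h)+O(n^{-c}\varepsilon[h])+\mathfrak n .\tag{17}$$

*Step 2: a symmetry of the basis.* For $t_k\in\mathcal T_1$, put $\varrho(k):=P_{k+\kappa}(a')/P_k(a)$. Since $k+\kappa-ma'=k-ma$, Stirling's formula gives $\varrho(k)=1+O(n^{-c})$. For interior $x$, define
$$y_l:=\frac{x_l}{a_l},\qquad \varphi:=\sum_la_l'y_l=1+\frac1m\sum_l\kappa_l(y_l-1),\qquad (Tx)_l:=\frac{a_l'y_l}{\varphi},\qquad w(x):=\varphi^m\prod_ly_l^{-\kappa_l}.$$
Then we have the exact identity
$$\varrho(k)P_k(x)=w(x)P_{k+\kappa}(Tx).\tag{18}$$
We have $|\kappa|\le m^{1/2}W^C$, and $|y_l-1|\le m^{-1/2}W^C$ on $\mathcal T_2$. The first-order terms of $\log w$ cancel, and $Tx=x+\kappa/m+O(W^C/m)$. Hence
$$w=1+O(n^{-c}),\qquad t(Tx)=t(x)+t_0+O(n^{-c})\qquad\text{on }\mathcal T_2.\tag{19}$$
The inverse of $T$ has the same form, with $a$ and $a'$ exchanged.

Let $(\tau v)(k):=\varrho(k)v(k+\kappa)$ if $t_k\in\mathcal T_1$, and $(\tau v)(k):=0$ otherwise. Put $G:=B(\hat v-\tau\hat v')$. By (12), (13), (18) and (19),
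$$G=\Delta-\Delta'(\cdot+t_0)+O(n^{-c}\varepsilon)\qquad\text{on }\mathcal T_{1/2}.\tag{20}$$

*Step 3: comparison of the two optimizers.* For $t_k\in\mathcal T_1$, put
$$u(k):=\chi(k)(\hat v-\tau\hat v')(k),\qquad u'(k+\kappa):=\frac{u(k)}{\varrho(k)},\qquad s''(k):=\frac{s'(k+\kappa)}{\varrho(k)},$$
and extend these functions by zero. By (7), for these $k$,
$$(\hat g-\tau\hat g')(s-s'')=-\hat g\,s''-(\tau\hat g')\,s\le0 .$$
For the same $k$, Proposition 1 gives $\tau g^\star-g^\star=O(n^{-c})$. Using (8) and Lemma 1 for both samples, we deduce that
$$r'(Bu')-r(Bu)=J^{-1}\langle u,s-s''\rangle\le n^{-c}J^{-1}\langle\chi,s+s''\rangle=O(n^{-c}\varepsilon^2).\tag{21}$$

The functions $Bu$ and $Bu'$ are negligible outside $\{|t|\le C\ell W\}$. By Lemma 6 and (20), $Bu=O(\ell^C\varepsilon)$. By (18), $Bu=w\cdot(Bu')\circ T$. Hence $Bu'=O(\ell^C\varepsilon)$, and its gradient obeys the same bound by Lemma 5(ii). With (19), this gives
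$$Bu'(\cdot+t_0)=Bu+O(n^{-c}\varepsilon).$$
Now insert (14) into (21). The noise terms cancel up to $O(n^{-c}\varepsilon^2)$ by (17), and (20) leaves
$$\int Bu\cdot G\le O(n^{-c}\varepsilon^2).$$
On the other hand, parts (ii) and (iii) of Lemma 6 give
$$\int Bu\cdot G\ge(\ell^{-C}-C\vartheta)\sum_Q\chi_Q\|G\|_Q^2-\mathfrak n\ge\ell^{-C}G(0)^2-\mathfrak n .$$
Thus $\Delta(0)=\Delta'(t_0)+O(n^{-c}\varepsilon)$. By (17), we also have $Y_+(0)=Y_+'(t_0)+O(n^{-c}\varepsilon)$. So $R(0)=R'(t_0)+O(n^{-c}\varepsilon)$ on an overwhelming event. Since $R'$ has the law of $R$, the lemma follows. ∎

**Proof of Theorem 1.** Take $a=x$. For any kernel $K$, we have $\mathbb E[\xi(K)^2]\le\Lambda(nJ)^{-1}\int K^2$. By Plancherel's identity, for $\Omega,\Omega'\in[\sqrt L-1,\sqrt L+1]$,
$$\int K_\Omega^2\sim\frac{L^{d/2}}{(4\pi)^{d/2}\Gamma(d/2+1)},\qquad\int(K_\Omega-K_{\Omega'})^2\le CL^{(d-1)/2}.\tag{22}$$
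In particular, $f(a)(nJ)^{-1}\int K_\Omega^2\sim\sigma_n^2(a)$. Average the bound of Lemma 4 over $t_0$ with the weight $\bar\chi$, and apply Lemma 3. This gives
$$\mathbb E[R(0)^2]\le2\,\mathbb E\|Y_+-Y_-\|_\chi^2+O(\varepsilon^2W^{-c})\le CL^{-1/2}\sigma_n^2(a).$$

The kernel $K_{\sqrt L}$ has integral one, and all its moments of positive order vanish. By Taylor's formula, (3) and (H2),
$$\mathbb E[\tilde f(a)]-f(a)=O(\ell^Cm^{-\beta/2})=O(n^{-c}\varepsilon).\tag{23}$$
Consequently,
$$\hat f(a)-\tilde f(a)=R(0)+\xi(K_+-K_{\sqrt L})+O(n^{-c}\varepsilon),$$
and (22) bounds the second moment of the middle term. ∎

**Proof of Corollary 1 and Theorem 4.** The estimator $\tilde f(x)$ is a sum of $n$ i.i.d. terms. By (22), (23) and the continuity of $f$, its variance is asymptotic to $\sigma_n^2(x)$ and its bias is $o(\sigma_n(x))$. Each term is bounded by $\ell^C(nJ)^{-1}=o(\sigma_n(x))$, so Lindeberg's condition holds. Theorem 1 transfers these conclusions to $\hat f(x)$. ∎

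**Proof of Theorem 2.** Integrals are again with respect to $\mathrm dx$. Let $\mathcal S_A:=\{x\in\mathcal S:\min_lx_l\ge\ell^{-A}\}$. At most $Cm^{d/2}\ell^{-A/2}$ cells meet $\mathcal S\setminus\mathcal S_A$, and $\sum_Q|Q^+|^{-1}\le Cm^d\ell^d$. Lemma 1 gives
$$\int_Q\Delta^2\le\ell^C\big\{n^{-1}+n^{-2}|Q^+|^{-1}\big\},$$
with $C$ independent of $A$. For $A$ large, it follows that
$$\mathbb E\int_{\mathcal S\setminus\mathcal S_A}\Delta^2\le\ell^{C-A/2}\varepsilon^2+\ell^C\varepsilon^4=o(\varepsilon^2).\tag{24}$$

(i) Integrate Corollary 1 over $\mathcal S_A$. The rest of $\mathcal S$ is handled by (24), the bound $\|b\|_\infty=o(\varepsilon)$ and the integrability of $\psi$.

(ii) We indicate the center of the local coordinates by a subscript. For $x\in\mathcal S_A$, the centers $a$ with $|t_a(x)|\le W$ form a subset of $\mathcal S_{A+1}$ whose measure is of order $W^dJ_x$. For these centers, $\bar\chi_a(x)\ge c$ and $\int\bar\chi_a\asymp W^dJ_x$. By Fubini's theorem, Lemma 3 and (22),
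$$\mathbb E\int_{\mathcal S_A}\Delta^2\le C\int_{\mathcal S_{A+1}}\mathbb E\|\Delta\|_{\chi_a}^2\,\mathrm da\le C\int_{\mathcal S}\sigma_n^2(a)\,\mathrm da+C\|b\|_\infty^2 .$$
Under (H1), $\|b\|_\infty^2\le C(m\log m)^{-\beta}\le Cn^{-1}(m\ell)^{d/2}$. Together with (24), this proves (ii).

(iii) Put $m_*:=n^{2/(2\beta+d)}/\ell$. If $m\asymp m_*$, apply (ii). If $m/m_*\to0$ along a subsequence, Proposition 1(ii) excludes the minimax rate. If $m/m_*\to\infty$ along a subsequence, take for $f$ the uniform density. It belongs to $\mathcal F(\beta+1,\Lambda)$, and (H2) holds for that class with some $\gamma>0$. By (i), its MISE is of order $n^{-1}(m\ell)^{d/2}$, which again excludes the minimax rate. ∎

## 6. Technical lemmas and tools

The first lemma says that, on a single cell, the model behaves like a space of polynomials of polylogarithmic degree.

**Lemma 5.** *(i) If $v$ is moderate, then $Bv$ is tame on every cell.*

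*(ii) Let $h$ be tame on $Q$. Then $|h|\ge\frac12\|h\|_Q-\mathfrak n$ on a subset of $Q^+$ of relative volume at least $\ell^{-C}$. In coordinates in which $Q^+$ is a unit cube, $|\nabla h|\le C\ell^4\|h\|_Q+\mathfrak n$ at all complex points within distance $\ell^{-4}$ of $Q^+$.*

*(iii) On an overwhelming event, the following holds for all cells $Q$ simultaneously. Let $h=\phi(h_1/h_2)$, where $h_1,h_2$ are tame on $Q$, $h_2\ge c$ on $Q$, and $\phi$ is nondecreasing and $C$-Lipschitz. Then*
$$|(\mu_n-\mu)(h\mathbf 1_Q)|\le\ell^C\big\{(|Q^+|/n)^{1/2}+1/n\big\}\sup_Q|h|+\mathfrak n .$$
*Suppose that the observations are i.i.d. marked points and that only those with a given mark are counted. If these have sub-density at most $\pi_0$ on $Q$, the same bound holds with $\pi_0|Q^+|$ in place of $|Q^+|$.*

**Proof of Lemma 5.** (i) Let $x$ be the center of $Q^+$. On the polydisc, $|z_l-x_l|\le C(x_l/m)^{1/2}$ for all $l$. Hence $|z_l|-\mathrm{Re}\,z_l\le4|z_l-x_l|^2/x_l\le C/m$, and
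$$\sum_k|P_k(z)|=\Big(\sum_l|z_l|\Big)^m\le C .$$

(ii) Truncate the Taylor series of $h$ at degree $\ell^2$ in each variable. On the polydisc with half the radii, the error and its gradient are $O(n^C2^{-\ell^2})$. Both claims follow from Markov's inequality, applied to the truncated series and to its derivatives.

(iii) By the same truncation, we may assume that $h_1$ and $h_2$ are polynomials of degree at most $\ell^2$ in each variable. The sets $Q\cap\{h>y\}$ then have the form $Q\cap\{p>0\}$, where $p$ ranges over a linear space of dimension at most $\ell^C$. They form a class of Vapnik–Chervonenkis dimension $V\le\ell^C$.

The relative deviation inequality [3, Theorem 5.1] implies that, with probability at least $1-2\delta$, every set $E$ in such a class satisfies
$$|\mu_n(E)-\mu(E)|\le C\big\{(\mu(E)U/n)^{1/2}+U/n\big\},\qquad U:=V\log(2n+1)+\log(4/\delta).$$
Take $\delta=e^{-\ell^2}$, use a union bound over the cells, and integrate over the level $y$. For the marked version, intersect each set with the event that the mark is present. ∎

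The second lemma is the commutation estimate. Its error is controlled by $Bv$, even when $v$ itself is much larger.

**Lemma 6.** *Let $v$ be moderate. The following hold with constants independent of $a$ and $W$.*

*(i) Outside the window, $\bar\chi$ and $B(\chi v)$ are negligible. On each box that meets the window, $\bar\chi=\chi_Q(1+O(\ell^2/W))$.*

*(ii) For $x\in Q$,*
$$|B(\chi v)(x)-\chi_QBv(x)|\le\vartheta\,\chi_Q\min\{\|Bv\|_Q,\ B|v|(x)\}+\mathfrak n .$$

*(iii) For $H(y)=\min(y^2,|y|)$, and also for $H(y)=y^2$,*
$$\sum_Q\chi_Q|Q^+|H(\|Bv\|_Q)\le\ell^C\sum_Q\chi_Q\int_QH(Bv)\,\mathrm dx+\mathfrak n .$$

**Proof of Lemma 6.** (i) Suppose that $|mx_l-ma_l|>\ell\lambda_l$ for some $l$. Every $k$ in the bulk (5) then satisfies $|k_l-ma_l|\ge\frac12|mx_l-ma_l|$, so that $\chi(k)\le e^{-\ell^2/4}$. This proves the first claim. Since $\lambda_l\ge W^2$, inside the window we have
$$(mx_l+1)^{1/2}\le C\ell^{1/2}\lambda_l/W .\tag{25}$$
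On a box, $mx_l$ varies by $O((mx_l+1)^{1/2})$, which gives the second claim.

(ii) By (i), we may assume that $x$ lies in the window, and we may replace $\chi_Q$ by $\bar\chi(x)$. By (25), $\chi(k)=\bar\chi(x)(1+O(\ell^4/W))$ in the bulk. This gives the bound in terms of $B|v|(x)$.

For the other bound, let $Z$ be a standard normal vector in $\mathbb R^{d+1}$ and write
$$\chi(k)=\bar\chi(x)\,\mathbb E\,e^{\langle\theta,k-mx\rangle},\qquad \theta_l:=-\frac{2(mx_l-ma_l)}{\lambda_l^2}+\frac{\mathrm i\sqrt2\,Z_l}{\lambda_l}.$$
If $|Z|\le\ell$, then $|\theta_l|\le4\ell/\lambda_l$, and (25) gives $m\sum_lx_l|\theta_l|^2\le C\ell^3/W^2$. The same bound holds for $\mathrm{Re}\,\theta$ whatever the value of $Z$. Hence the event $|Z|>\ell$ contributes a negligible amount.

For $|Z|\le\ell$, in the notation of (4),
$$\varphi^me^{-m\langle\theta,x\rangle}=1+O(\ell^3/W^2),\qquad |z_l-x_l|\le C(x_l/m)^{1/2}\ell^{3/2}/W .$$
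By (4) and Lemma 5(ii),
$$\sum_kv(k)e^{\langle\theta,k-mx\rangle}P_k(x)=Bv(x)+O(\ell^{11/2}/W)\,\|Bv\|_Q+\mathfrak n .$$
It remains to take the expectation.

(iii) By Lemma 5(ii), $|Q^+|H(\|Bv\|_Q)\le\ell^C\int_{Q^+}H(Bv)+\mathfrak n$. Multiply by $\chi_Q$ and sum, using (i) and the bounded overlap of the boxes. ∎

The last lemma bounds the characteristic function of a Dirichlet law with the exact Gaussian exponent.

**Lemma 7.** *Let $X$ have density $D_k$. Put $N:=m+d+1$ and $y_l:=(k_l+1)/N$, and assume that $\alpha:=\min_l(k_l+1)\ge2$. Then*
$$\big|\mathbb E\,e^{\mathrm i\langle\omega,X\rangle}\big|\le C\Big(1+\frac{\omega^\top\Sigma_y\,\omega}{N\alpha}\Big)^{-(\alpha-1)/2},\qquad\omega\in\mathbb R^d .$$

**Proof of Lemma 7.** Let $G_l$ be independent gamma variables with shapes $k_l+1$ and rate $N$. Then $X$ has the law of $(G_1,\dots,G_d)$ given $\sum_lG_l=1$, and the density of this sum at $1$ is of order $\sqrt N$. Put $\omega_{d+1}:=0$. Fourier inversion in the sum gives
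$$\big|\mathbb E\,e^{\mathrm i\langle\omega,X\rangle}\big|\le\frac C{\sqrt N}\int_{\mathbb R}\prod_l\Big(1+\frac{(\omega_l+u)^2}{N^2}\Big)^{-(k_l+1)/2}\mathrm du .$$
By Bernoulli's inequality, the product is at most
$$\Big(1+\frac{\sum_ly_l(\omega_l+u)^2}{N\alpha}\Big)^{-\alpha/2}=\Big(1+\frac{\omega^\top\Sigma_y\omega+(u+\langle y,\omega\rangle)^2}{N\alpha}\Big)^{-\alpha/2}.$$
Integrate in $u$, using $\int_{\mathbb R}(1+u^2)^{-\alpha/2}\mathrm du\le C\alpha^{-1/2}$. ∎
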